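# One Gaussian Query, One Classifier: The Global Implicit Bias of Zeroth-Order Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classifier zeroth-order (ZO) Adam learns on linearly separable data, under the full-data exponential loss, vanishing non-summable steps and a vanishing query radius. With one Gaussian query per step and no stabilizer, the iterates converge in direction almost surely, on every dataset, from every initialization, and for all fixed $0\le\beta_1<\sqrt{\beta_2}<1$. The limit is given by the unique solution of a variational inequality and has at least half the optimal Euclidean margin. The mechanism is the *weak axiom of revealed preference*, which we prove for the exact finite-memory mean update. For $\beta_2$ above an absolute constant, global convergence extends to one query with an annealed stabilizer, and to at most 79 queries without one. In that range of $\beta_2$ and in dimension at least three, the stabilizer-free one-query limit admits no nontrivial implicit regularizer. Finally, for every admissible $(\beta_1,\beta_2)$, sufficiently many queries destroy global convergence: from suitable initializations, two examples can produce two different limits, and three can produce none.

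## 1 Introduction

On separable data, the optimizer decides which classifier is learned. Gradient descent selects the maximum Euclidean margin (Soudry et al., 2018). Full-batch Adam without a stabilizer approaches the maximum $\ell_\infty$ margin (Zhang et al., 2024). ZO-Adam drives the same filters with finite differences along random directions. Its noise is proportional to the gradient, so it never becomes negligible, and it enters both the numerator and the denominator of the update.

A single training example $z$ already shows a new geometry. With one Gaussian query and $\beta_2$ near one, the mean update has coordinates close to $z_j/\sqrt{\|z\|^2+2z_j^2}$. In general this is parallel to neither $z$ nor its sign vector. With several examples, the update is evaluated at a loss-weighted average of the data, and that average moves with the iterate.

Anonymous (2026) studied the equilibria of this feedback. They showed that an equilibrium depends on the query law beyond estimator mean and covariance, and they counted the statistics needed to predict it. Their analysis assumes a stable equilibrium, starts near it, and chooses memory and step size according to the instance. It leaves a prior question open: *does ZO-Adam select a classifier at all, and if so, which one?*

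For one Gaussian query, the mean update at normalized negative gradient $a$ is $H_j(a)=h(a_j/\|a\|)$, for a scalar function $h$ determined by $(\beta_1,\beta_2)$. Our main result is

$$\frac{w_n}{\sum_{t<n}\eta_t}\longrightarrow H(a^*)\quad\text{almost surely},$$

where $a^*$ is the only point in the convex hull of the data that is an average of the support vectors of $H(a^*)$.

**Contributions.**

*Global convergence at finite memory.* Theorem 2 proves this limit without a stabilizer, for every separable dataset and all $\beta_1^2<\beta_2<1$. It needs no stability assumption, general position or small initial step. Its core is a bound on $ch'(c)/h(c)$ that is uniform in both memory parameters.

*A criterion in place of a regularizer.* Theorem 1 shows, for general light-tailed nondegenerate query laws, that the weak axiom gives a unique limit and that a strict violation gives two. For long memory, Theorem 3 rules out an implicit regularizer for one Gaussian query when $d\ge3$. It also proves global convergence with an annealed stabilizer, and with moderate query batches.

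*Failure with many queries.* Theorem 4 shows that a more accurate gradient estimate can remove both uniqueness and existence of the limit direction.

## 2 Related Work

**Implicit bias of Adam.** A fixed positive stabilizer leads to the Euclidean margin (Wang et al., 2022), and Fan & Szepesvári (2026) quantify the passage from the $\ell_\infty$ regime to this one. Wang et al. (2026) analyze stabilizer annealing for smoothed sign descent. For per-sample Adam on general data, Baek et al. (2026) derive a fixed-point description of a $\beta_2\to1$ proxy, assuming that its direction converges. Here existence and uniqueness are proved for the stochastic algorithm itself. Nonexistence of regularizers is known for other models (Vardi & Shamir, 2021; Gronich & Vardi, 2026). Theorem 3(a) concerns a linear model whose limit is independent of initialization.

**ZO optimization.** Chen et al. (2019) study the convergence of an adaptive ZO method, and Malladi et al. (2023) use Gaussian queries for fine-tuning. Dbouk et al. (2026) observe that ZO second moments are nearly constant across coordinates in high dimension. Zhang et al. (2025) show that ZO descent favors flat minima. The closest work is Anonymous (2026), whose loss, recursion and mean response we adopt. The stationary mean update is the Adam vector field of Dereich & Jentzen (2024). We know of no earlier global directional convergence theorem for ZO-Adam.

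**Revealed preference and replicator dynamics.** The weak axiom (Samuelson, 1938) corresponds to strict pseudomonotonicity (Karamardian, 1976). It is classical that it stabilizes price adjustment (Arrow et al., 1959), has a differential test (Kihlstrom et al., 1976), and does not imply a utility function (Gale, 1960). The entropy potential and the rock–paper–scissors mechanism used below come from replicator dynamics (Hofbauer & Sigmund, 1998; Gaunersdorfer, 1992). Our contribution is to establish these structures for ZO-Adam.

## 3 Problem Setup

**Model and recursion.** Take finitely many signed examples $z_i\in\mathbb R^d$, called rows, with weights $r_i>0$. Separability means $0\notin\mathcal Z=\operatorname{conv}\{z_i\}$. Set

$$L(w)=\sum_i r_ie^{-z_i^\top w},\qquad p_i(w)=\frac{r_ie^{-z_i^\top w}}{L(w)},\qquad a(w)=\sum_ip_i(w)z_i .$$

Step $t$ draws $q$ independent directions $\xi_{t\ell}$ from a query law and forms

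$$g_t=\frac1q\sum_{\ell=1}^q\xi_{t\ell}\,\frac{L(w_t+\mu_t\xi_{t\ell})-L(w_t-\mu_t\xi_{t\ell})}{2\mu_t}.$$

Starting from zero filters, Adam (Kingma & Ba, 2015) sets

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad w_{t+1}=w_t-\eta_t\frac{\widehat m_t}{\sqrt{\widehat v_t}+\epsilon_t}.$$

Operations are coordinatewise, hats denote the usual bias corrections, and $0/0=0$.

**Standing assumptions.** We fix $0\le\beta_1<\sqrt{\beta_2}<1$. The schedules are deterministic and positive. The steps $\eta_t$ are nonincreasing with $\eta_t\to0$ and $S_n=\sum_{t<n}\eta_t\to\infty$, and the radii satisfy $\mu_t\to0$. The stabilizer is $\epsilon_t=\epsilon_0e^{-\kappa S_t}$ with $\kappa>0$. *Except in Theorem 3(b), $\epsilon_0=0$.*

Let $G(a)=q^{-1}\sum_\ell\xi_\ell\xi_\ell^\top a$ be the zero-radius input. We assume $\mathbb Ee^{s\|\xi\|}<\infty$ for all $s$, and $\Pr(G_j(a)\ne0)>0$ for all $j$ and $a\neq0$. Standard Gaussian queries qualify.

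**Mean response.** Put $\alpha_k=(1-\beta_1)\beta_1^k$ and $\omega_k=(1-\beta_2)\beta_2^k$. For independent copies $G_k$ of $G(a)$, define

$$A=\sum_{k\ge0}\alpha_kG_k,\qquad V=\sum_{k\ge0}\omega_kG_k^2,\qquad H(a,\lambda)=\mathbb E\frac{A}{\sqrt V+\lambda}.\tag{1}$$

This field is unchanged by a common positive scaling of $(a,\lambda)$. We write $H(a)=H(a,0)$. An *equilibrium* is a point $a^*\in\mathcal Z$ such that

$$(z_i-a^*)^\top H(a^*)\ge0\quad\text{for every }i.\tag{2}$$

Equivalently, $a^*$ is an average of rows that have minimal margin under $H(a^*)$.

## 4 Which Classifier Does ZO-Adam Select?

We first reduce the question to a property of $H$. We then prove that property for one Gaussian query and examine how far it extends.

### 4.1 The weak axiom

The field $H$ satisfies the *weak axiom* on a convex set if, for all distinct $a,b$ in it,

$$(b-a)^\top H(a)\ge0\quad\Longrightarrow\quad(b-a)^\top H(b)>0.\tag{3}$$

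**Theorem 1 (Criterion for a unique limit).** *Consider any query law and batch size satisfying the standing assumptions.*

*(a) If (3) holds on $\mathcal Z$, there is exactly one equilibrium $a^*$. From every $w_0$, $w_n/S_n\to H(a^*)$ almost surely.*

*(b) Suppose $0\notin[a,b]$ and $(b-a)^\top H(a)>0>(b-a)^\top H(b)$. On the dataset $\{a,b\}$, the vectors $H(a)$ and $H(b)$ have different directions. For every $\gamma>0$, each is the limit of $w_n/S_n$ with probability at least $1-\gamma$ from some half-space of initializations.*

Across datasets, the two hypotheses are complementary except for cases of equality. Appendix A gives the proof.

### 4.2 One Gaussian query

For Gaussian queries, the law of $G_j(a)/\|a\|$ depends only on $a_j/\|a\|$. Hence $H_j(a)=h(a_j/\|a\|)$ for an odd function $h$.

**Theorem 2 (Global implicit bias).** *Use one standard Gaussian query per step, no stabilizer, and any $0\le\beta_1<\sqrt{\beta_2}<1$. On every separable dataset, in every dimension, (2) has a unique solution $a^*$. From every initialization,*

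$$\frac{w_n}{S_n}\longrightarrow U,\qquad U_j=h\big(a_j^*/\|a^*\|\big),\qquad\text{almost surely}.$$

*The Euclidean margin $\min_iz_i^\top U/\|U\|$ is at least half the optimal Euclidean margin.*

In particular, $U$ does not depend on the seed, the initialization, the weights $r_i$ or the schedules.

**Why memory does not matter.** The function $h$ is an expectation over an infinite history. However, it is a positive mixture of products of the real and imaginary parts of one characteristic function, and all these factors are positive. Differential inequalities for the characteristic function therefore pass to $h$, whatever the filter weights. Appendix B obtains such inequalities and shows that they imply (3).

### 4.3 Long memory

**Theorem 3 (Regularizers, annealing and moderate batches).** *There is an absolute constant $\bar\beta<1$ such that the following hold for Gaussian queries whenever $\beta_2\ge\bar\beta$.*

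*(a) Let $q=1$ and $d\ge3$. Suppose $R:\mathbb R^d\to\mathbb R$ has the property that, for every one-row dataset $\{z\}$, the normalized limit $U/(z^\top U)$ minimizes $R$ on $\{w:z^\top w\ge1\}$. Then $R$ is constant on $\mathbb R^d\setminus\{0\}$.*

*(b) Let $q=1$ and $\epsilon_0>0$, and put $\kappa_*=\min_iz_i^\top U$ with $U$ from Theorem 2. On every separable dataset and from every $w_0$, $w_n/S_n$ converges almost surely. If $\kappa\ge\kappa_*$, the limit is $U$. If $\kappa<\kappa_*$, it is $H(a,\lambda)$ for the unique $(a,\lambda)\in\mathcal Z\times(0,\infty)$ with*

$$\min_iz_i^\top H(a,\lambda)=a^\top H(a,\lambda)=\kappa.\tag{4}$$

*(c) If $q\le79$ and $\epsilon_0=0$, the conclusion of Theorem 1(a) holds on every separable dataset.*

Part (a) excludes every norm as the source of the bias. Equation (4) is the root equation of Anonymous (2026), with the active rows now selected by the dynamics. For Gaussian queries, part (b) shows that this root exists for $\kappa<\kappa_*$, is unique and attracts every initialization. Its proof treats the stabilizer as one additional training example (Appendix C).

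### 4.4 Many queries

**Theorem 4 (Loss of uniqueness and of convergence).** *For every $0\le\beta_1<\sqrt{\beta_2}<1$ there is $q_0$ such that, with $q\ge q_0$ Gaussian queries and no stabilizer:*

*(a) some separable two-row dataset in $\mathbb R^4$ has two limit directions, in the sense of Theorem 1(b);*

*(b) some separable three-row dataset in $\mathbb R^4$ has, for every $\gamma>0$, a nonempty open set of initializations from which $w_n/\|w_n\|$ fails to converge with probability at least $1-\gamma$.*

**Why accuracy hurts.** For large $q$, large gradient coordinates saturate. Coordinates of relative size $q^{-1/2}$ remain sensitive, and their response depends on the norm of the saturated ones. Appendix D uses this coupling to make three examples take turns as the support vector.

## 5 Conclusion

With one Gaussian query and no stabilizer, ZO-Adam has a unique implicit bias on every separable dataset, for all $\beta_1^2<\beta_2<1$. The weak axiom explains this even where no regularizer exists, and its failure explains the behavior of large query batches.

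We do not compute $\bar\beta$ or $q_0$, do not claim that 79 is sharp, and give no convergence rates. Annealing with short memory, a fixed query radius and data subsampling remain open.

## A Averaging and the Criterion

### A.1 Averaging the shared history

This subsection allows $\epsilon_0\ge0$. Constants $C$ never depend on $w_0$.

Write $w_{t+1}=w_t+\eta_tu_t$. Since $\sum_k\alpha_k^2/\omega_k<\infty$, Cauchy–Schwarz gives $|m_t|\le C\sqrt{v_t}$, $|A|\le C\sqrt V$ and $\|u_t\|\le C$. Put

$$M_t=L(w_t)+\epsilon_t/\kappa,\qquad x_t=(a_t,\lambda_t)=(-\nabla L(w_t),\epsilon_t)/M_t .$$

When $\epsilon_0=0$, $a_t=a(w_t)$. In all cases $x_t$ lies in the compact set $\mathcal X=\operatorname{conv}\{(z_i,0),(0,\kappa)\}$, which omits the origin. One step changes $x_t$ and $\log M_t$ by at most $C\eta_t$.

At each point of $\mathcal X$, the denominators in (1) are almost surely positive. Hence $H$ is continuous on $\mathcal X$, by dominated convergence. Let $\mathcal F_t$ be generated by the queries before step $t$.

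**Lemma 5 (Averaging).** *Let $\Phi_t$ be $\mathcal F_t$-measurable vectors with $\|\Phi_t\|\le C$ and $\|\Phi_{t+1}-\Phi_t\|\le C\eta_t$. Put $E_n=\sum_{t<n}\eta_t\Phi_t^\top(u_t-H(x_t))$. For each $\gamma>0$,*

$$\Pr\Big(\sup_{n\ge n_0}|E_n|/S_n>\gamma\Big)\to0\qquad(n_0\to\infty),$$

*uniformly in $w_0$. In particular, $E_n=o(S_n)$ almost surely.*

*Proof.* Let $Y_r=q^{-1}\sum_\ell(1+\|\xi_{r\ell}\|)^4e^{C\|\xi_{r\ell}\|}$. These variables are i.i.d. with all moments finite. Taylor's formula for $\sinh$ gives

$$\|g_r/M_r+G^{(r)}(a_r)\|\le C\mu_r^2Y_r,$$

where $G^{(r)}$ uses the queries of step $r$. Since $\eta_t\to0$, we have $M_r/M_s\le C\beta_2^{-(s-r)/4}$ for $r\le s$. Therefore

$$\frac{\|m_{s-1}\|^2+\|v_{s-1}\|}{M_s^2}\le T_s:=C\sum_{r<s}\beta_2^{(s-r)/2}Y_r^2 .$$

*Conditional mean.* Fix a lag $k$, put $s=t-k$, and divide the numerator and denominator of $u_t$ by $M_s$. On $\{T_s\le T\}$, steps before $s$ contribute at most $\beta_1^{k}\sqrt T$ and $\beta_2^{k}T$ to the two filters.

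As $t\to\infty$, each remaining input $-g_r/M_s$ differs from $G^{(r)}(a_s)$ by $o(1)Y_r$. Also $\epsilon_t/M_s=\lambda_s+o(1)$, and the bias corrections tend to one. Given $\mathcal F_s$, the filters of the inputs $G^{(r)}(a_s)$ have the law of the first $k+1$ terms in (1). The omitted terms of (1) are $O(\beta_1^k)$ and $O(\beta_2^k)$ in $L^1$.

By Fatou's lemma and compactness, there is $\delta>0$ with $\Pr(|G_j(a)|+\lambda>\delta)\ge\delta$ for all $j$ and $(a,\lambda)\in\mathcal X$. For every $i\le k$, each truncated denominator thus exceeds $\delta\sqrt{\omega_i}$ except with probability at most $(1-\delta)^i$. All the ratios are bounded. Consequently, for any $\gamma'>0$ and $T$, there are $k$ and $t_0$ such that

$$\|\mathbb E[u_t\mid\mathcal F_s]-H(x_s)\|\le\gamma'\quad\text{on }\{T_s\le T\},\quad t\ge t_0.\tag{5}$$

*Summation.* Replacing $\Phi_t,H(x_t)$ by $\Phi_s,H(x_s)$ changes $E_n$ by a deterministically bounded $o(S_n)$ term. The sum of $\eta_t\Phi_s^\top(u_t-\mathbb E[u_t\mid\mathcal F_s])$ splits into $k+1$ martingales, according to $t$ modulo $k+1$.

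By (5) and monotonicity of the steps, the rest is at most

$$Ct_0+C\gamma'S_n+\frac CT\sum_{t<n}\eta_tT_{t-k}\le Ct_0+C\gamma'S_n+\frac CT\sum_{r<n}\eta_rY_r^2,$$

with $C$ independent of $k$. The last sum is $S_n\mathbb EY_0^2$ plus another martingale.

Each of these martingales $N_n$ has increments of variance $O(\eta_t^2)$. The Hájek–Rényi inequality gives

$$\Pr\Big(\sup_{n\ge n_0}\frac{|N_n|}{S_n}>\gamma'\Big)\le\frac C{\gamma'^2}\Big(\sum_{t<n_0}\frac{\eta_t^2}{S_{n_0}^2}+\sum_{t\ge n_0}\frac{\eta_t^2}{S_{t+1}^2}\Big)\le\frac{C}{\gamma'^2S_{n_0}}.$$

Choose $\gamma'$ small and $T$ large, then $k$ and $t_0$, and finally let $n_0\to\infty$. ∎

For $\epsilon_0=0$ and any $\Psi$ with bounded gradient and Hessian, Taylor's formula and Lemma 5 give

$$\Psi(w_n)=\Psi(w_0)+\sum_{t<n}\eta_t\nabla\Psi(w_t)^\top H(a_t)+o(S_n).\tag{6}$$

**Lemma 6 (Trapping).** *Suppose also that $\nabla\Psi(w)^\top H(a(w))\ge2\delta>0$ whenever $\Psi(w)\ge\Psi_0$. For each $\gamma>0$ and all sufficiently large $\Psi(w_0)$, with probability at least $1-\gamma$ we have $\Psi(w_n)\ge\Psi_0+\delta S_n$ for all $n$.*

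*Proof.* By the uniformity in Lemma 5, there is $C_\gamma$ such that, with probability at least $1-\gamma$, the error in (6) is at most $\delta S_n+C_\gamma$ for all $n$. Take $\Psi(w_0)\ge\Psi_0+C_\gamma$ and use induction. ∎

### A.2 Proof of Theorem 1

(a) Let $\Pi$ be Euclidean projection onto $\mathcal Z$. By Brouwer's theorem, $a\mapsto\Pi(a-H(a))$ has a fixed point $a^*$, and this point satisfies (2). By (3), the continuous function $\Gamma(a)=(a-a^*)^\top H(a)$ is positive on $\mathcal Z\setminus\{a^*\}$. This excludes a second equilibrium.

The function $\Psi(w)=\log L(w)+a^{*\top}w$ is bounded below, because $a^{*\top}w\ge\min_iz_i^\top w$. Its gradient is $a^*-a(w)$. Equation (6) gives $\sum_{t<n}\eta_t\Gamma(a_t)=o(S_n)$.

Thus every neighborhood of $a^*$ carries asymptotically all the step weight. Applying (6) to the coordinate functions gives $w_n/S_n\to H(a^*)$.

(b) As $\Psi(w)=(b-a)^\top w\to\infty$, we have $a(w)\to a$, so Lemma 6 applies. On its event, $a_t\to a$, and (6) gives $w_n/S_n\to H(a)$. Use $-\Psi$ for $H(b)$. The directions differ because their inner products with $b-a$ have opposite signs. ∎

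### A.3 A differential test

The weak axiom holds on a convex set if, throughout that set,

$$u\ne0,\quad u^\top H(a)=0\quad\Longrightarrow\quad u^\top\partial_uH(a)>0.\tag{7}$$

Indeed, with $u=b-a$, the continuous function $t\mapsto u^\top H(a+tu)$ then has positive derivative at each zero. If it is nonnegative at $0$, it is positive at $1$.

## B Proof of Theorem 2

### B.1 The scalar response

Let $\|a\|=1$ and $c=a_j$. The variables $\xi_j$ and $\xi^\top a$ are standard normal with correlation $c$. Hence, for any $q$, the input $G_j(a)$ has the law of

$$X=\frac{(1+c)W_+-(1-c)W_-}{2q},\tag{8}$$

where $W_\pm$ are independent $\chi^2_q$ variables. Define $F(c,\lambda)$ by (1) with these scalar inputs. Then

$$H_j(a,\lambda)=F(a_j/\|a\|,\lambda/\|a\|),\qquad h=F(\cdot,0),$$

and $F$ is odd in $c$.

Conditioning on one of $W_\pm$ gives $\Pr(|X|\le x)\le C_q\sqrt x$, uniformly in $c$. Since $V$ dominates a positive multiple of the sum of any fixed number of squared inputs, all its negative moments are bounded uniformly in $c$.

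Moreover, $A$ and $V$ are polynomials in $c$, and almost surely $V>0$ on all of $[-1,1]$. The pathwise derivatives of the ratio are therefore continuous and uniformly bounded in $L^2$. So $F$ is smooth on $[-1,1]\times[0,\infty)$ and can be differentiated under the expectation.

### B.2 Bounds that hold for every memory

From now on in this appendix, $q=1$. Put $f(c)=h(c)/c$ and $e(c)=ch'(c)/h(c)$.

**Lemma 7 (Elasticity bounds).** *The function $h$ is positive on $(0,1]$. For $0<c<1$,*

$$-\frac{2}{7(1-c^2)}\le e(c)\le\frac1{1-c^2}.$$

*Moreover, $e(c)\ge0$ for $c^2\le3/4$, and $e(c)\ge1/(1+3c^2)$ for $c^2\le1/2$.*

*Proof.* By (8), $X$ has characteristic function

$$\chi(c,t)=\Delta^{-1/2},\qquad\Delta=1+(1-c^2)t^2-2ict=|\Delta|e^{-2i\vartheta}.$$

For $c,t>0$ we have $0<\vartheta<\pi/4$, so both $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ are positive.

*Positive representation.* Using $V^{-1/2}=\pi^{-1/2}\int_0^\infty\tau^{-1/2}e^{-\tau V}d\tau$ and independence,

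$$h(c)=\frac1{\sqrt\pi}\sum_k\alpha_k\int_0^\infty\mathbb E\big[Xe^{-\omega_k\tau X^2}\big]\prod_{l\ne k}\mathbb E\big[e^{-\omega_l\tau X^2}\big]\frac{d\tau}{\sqrt\tau}.\tag{9}$$

For a standard normal variable $\zeta$ and $s>0$,

$$\mathbb Ee^{-s^2X^2/2}=\mathbb E\operatorname{Re}\chi(c,s|\zeta|),\qquad \mathbb E\big[Xe^{-s^2X^2/2}\big]=s^{-1}\mathbb E\big[|\zeta|\operatorname{Im}\chi(c,s|\zeta|)\big].$$

All factors in (9) are thus positive, and so is $h$.

*Comparison principle.* Let $\ell(c)$ be a continuous candidate bound on an interval. Choose $\sigma(c)>0$ with $\sigma'/\sigma=-(1-\ell)/c$. Replacing $X$ by $\sigma(c)X$ leaves $h$ unchanged. It replaces the $c$-derivative of the characteristic function by $\mathcal D\chi$, evaluated at $\sigma t$, where

$$\mathcal D=\partial_c-\frac{1-\ell}{c}\,t\partial_t .$$

Suppose that, for all $t>0$,

$$\operatorname{Re}\mathcal D\chi\ge0,\qquad c\operatorname{Im}\mathcal D\chi\ge\ell\operatorname{Im}\chi.\tag{10}$$

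For the rescaled input, each factor of the product in (9) is then nondecreasing in $c$. The first factor is nondecreasing after multiplication by $\exp(-\int\ell/c)$. Hence $e\ge\ell$. Reversing both inequalities in (10) gives $e\le\ell$.

Put $m=(1-\ell(1-c^2))/c$. Direct differentiation gives $\mathcal D\chi=\Delta^{-3/2}(i\ell t+mt^2)$. Since $ct=|\Delta|\sin\vartheta\cos\vartheta$, condition (10) becomes

$$mt\cos3\vartheta\ge\ell\sin3\vartheta,\qquad\cos\vartheta\,(\ell\cos3\vartheta+mt\sin3\vartheta)\ge\ell.\tag{11}$$

*Upper bound.* For $\ell=1/(1-c^2)$ we have $m=0$. Both inequalities in (11) hold in reverse, because $0<3\vartheta<\pi$.

*Lower bounds.* When $m>0$, the first inequality in (11) implies the second. For $\ell\le0$ this is immediate. For $\ell>0$, the first forces $\cos3\vartheta>0$, and the left side of the second is then at least $\ell\cos\vartheta/\cos3\vartheta\ge\ell$.

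To check the first inequality, set

$$y=\frac1{1+(1-c^2)t^2},\qquad\rho=\frac{c^2}{1-c^2},\qquad J=\frac1{\cos2\vartheta}=\sqrt{1+4\rho y(1-y)}.$$

We have $\cos3\vartheta=\cos\vartheta\,(2-J)/J$, $\sin3\vartheta=\sin\vartheta\,(2+J)/J$ and $\tan\vartheta=2cty/(1+J)$. The inequality therefore reads

$$m(2-J)\ge2c\ell y\,\frac{2+J}{1+J}.\tag{12}$$

- Let $c^2\le1/2$ and $\ell=1/(1+3c^2)$, so $m=4c\ell$. Then (12) is $2-2J^2/(2+J)\ge y$. Since $J\ge1$ and $J^2\le1+4y(1-y)$, it follows from $8y^2-11y+4>0$.
- Let $c^2\le3/4$ and $\ell=0$. Then $J^2\le1+\rho\le4$, which gives (12).
- Let $\ell=-2/(7(1-c^2))$, so $m=9/(7c)$. Then (12) is $4\rho y(2+J)/(1+J)\ge9(J-2)$. Since $4\rho y\ge J^2-1$, it follows from $(J-1)(J+2)-9(J-2)=(J-4)^2$. ∎

We use three consequences of Lemma 7.

1. The function $f(c)\sqrt{1-c^2}$ is nonincreasing on $(0,1)$. In particular, $h'(0)>0$.
2. The function $f(c)\sqrt{1+3c^2}$ is nondecreasing for $c^2\le1/2$. Thus, on $c^2\le\bar x\le1/2$, the ratio $\max f/\min f$ is at most $K=\sqrt{1+3\bar x}$.
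3. The function $h(c)/\sqrt{1-c^2}$ is increasing for $c^2\ge1/2$.

We also use Kantorovich's inequality: if a positive random variable $Y$ has $\max Y/\min Y\le K$, then $\mathbb EY\,\mathbb EY^{-1}$ and $\mathbb EY^2/(\mathbb EY)^2$ are both at most $(1+K)^2/(4K)$.

### B.3 The weak axiom

By homogeneity, it suffices to check (7) at a unit vector $c$. We must show

$$Q=\sum_jh'(c_j)u_j(u_j-c_jc^\top u)>0\quad\text{when }u\ne0\text{ and }\sum_jh(c_j)u_j=0.$$

A coordinate with $c_j=0$ contributes $h'(0)u_j^2$ and does not enter the constraint, so we discard it. If only one coordinate remains, the constraint forces its $u_j$ to vanish.

Otherwise write $u_j=c_j\phi_j$, $f_j=f(c_j)$ and $e_j=e(c_j)$. Then

$$Q=\sum_jc_j^2f_je_j\phi_j\Big(\phi_j-\sum_ic_i^2\phi_i\Big),\qquad\sum_jc_j^2f_j\phi_j=0.$$

**Small coordinates.** Let $I=\{j:c_j^2\le1/2\}$, which omits at most one index. Put $W=\sum_Ic_j^2f_j$, and let $\langle\cdot\rangle$ be the average over $I$ with weights $c_j^2f_j/W$. Define

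$$\psi=\phi-\langle\phi\rangle,\quad N^2=\langle e\psi^2\rangle,\quad\bar e=\langle e\rangle,\quad k=\langle e\psi\rangle,\quad b=\frac{\sum_Ic_j^2\psi_j}{\sum_Ic_j^2}=\frac{\langle\psi/f\rangle}{\langle1/f\rangle}.$$

Suppose $c_j^2\le\bar x$ on $I$. Then $e_j\in[e_-,e_+]=[K^{-2},(1-\bar x)^{-1}]$. Since $\langle\psi\rangle=0$, Cauchy–Schwarz and Kantorovich give

$$k^2\le N^2\big(\bar e-\langle1/e\rangle^{-1}\big)\le N^2\bar e\Big(\frac{e_+-e_-}{e_++e_-}\Big)^2,\qquad b^2\le\langle\psi^2\rangle\frac{(K-1)^2}{4K}\le N^2\frac{K(K-1)^2}4 .$$

We need two numerical instances:

$$\begin{aligned}\bar x=\tfrac12:&\quad\bar e\in[\tfrac25,2],\quad|k|\le\tfrac23\sqrt{\bar e}\,N,\quad|b|\le0.37N;\\ \bar x=\tfrac14:&\quad\bar e\in[\tfrac47,\tfrac43],\quad|k|\le\tfrac25\sqrt{\bar e}\,N,\quad|b|\le0.19N.\end{aligned}\tag{13}$$

If $I$ contains every index, the constraint gives $\phi=\psi$. Then $Q/W=N^2-kb\ge0.65N^2$, as required.

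**One large coordinate.** Suppose $c_1^2>1/2$, and take $c_1>0$ by symmetry. Put

$$s^2=1-c_1^2,\quad\bar f=W/s^2,\quad\theta=\frac{c_1^2f_1}{c_1^2f_1+W},\quad y=\langle\phi\rangle-\phi_1,\quad\tilde e=s^2e_1,\quad P=\tilde e+\bar ec_1^2 .$$

The constraint gives $\langle\phi\rangle=\theta y$ and $\phi_1=-(1-\theta)y$. Subtracting $\sum_ic_i^2\phi_i$ from $\phi_j$ leaves $-s^2(y+b)$ for $j=1$, and $\psi_j+c_1^2y-s^2b$ for $j\in I$. Hence

$$Q/W=\theta Py^2+\big[\theta b(\tilde e-\bar es^2)+k(\theta+c_1^2)\big]y+N^2-s^2bk.\tag{14}$$

With $K_0=\sqrt{5/2}$, consequences 2 and 3 give

$$h(c_1)/s\ge f(1/\sqrt2)\ge\bar f/K_0.\tag{15}$$

Thus $\theta/c_1^2\ge1/(c_1^2+K_0c_1s)>1/2$. Also $\theta/c_1^2<2$. It follows that

$$\theta+c_1^2\le2.122\sqrt{\theta c_1^2}.$$

*Case $c_1^2\le3/4$.* Here $0\le\tilde e\le1$, so $\bar ec_1^2\le P$. Both $\tilde e$ and $\bar es^2$ lie in $[0,\min(1,P)]$, so their difference is at most $\sqrt P$ in absolute value. The first line of (13) bounds the bracket in (14) by

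$$\big(0.37+\tfrac23\cdot2.122\big)\sqrt{\theta P}\,N\le1.79\sqrt{\theta P}\,N .$$

The last two terms of (14) sum to at least $0.82N^2$, and $1.79^2<4\cdot0.82$.

*Case $c_1^2>3/4$.* Now the second line of (13) applies. We have $-2/7\le\tilde e\le1$ and $\bar ec_1^2\ge3/7$. Therefore $P\ge1/7$ and $P\ge\bar ec_1^2/3\ge\bar es^2$. Both $|\tilde e|$ and $\bar es^2$ are at most $\sqrt P$. The bracket is bounded by

$$\big(0.38+\tfrac25\sqrt3\cdot2.122\big)\sqrt{\theta P}\,N\le1.86\sqrt{\theta P}\,N .$$

The last two terms sum to at least $0.97N^2$, and $1.86^2<4\cdot0.97$.

In both cases, (14) is positive unless $y=N=0$, which forces $\phi=0$. This proves (7). Theorem 1(a) now gives uniqueness and convergence.

### B.4 The Euclidean margin

Let $c=a^*/\|a^*\|$. By (2), the margin of $U$ is $\|a^*\|\cos\angle(c,U)$. The optimal margin is $\operatorname{dist}(0,\mathcal Z)\le\|a^*\|$. It remains to bound the cosine.

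If every $c_j^2\le1/2$, Kantorovich gives $\cos\angle(c,U)\ge2\sqrt{K_0}/(1+K_0)>0.97$. If $c$ is a coordinate vector, the cosine is one.

Otherwise use the notation above. The projection of $U$ onto the plane of $c$ and the first axis is $U'=(h(c_1),\bar fc_2,\dots,\bar fc_d)$. The same inequality gives $\|U'\|\ge0.97\|U\|$.

The vectors $c$ and $U'$ lie in one quadrant of that plane. By (15), their angles with the first axis both have tangent at most $K_0$. Hence $\cos\angle(c,U)\ge0.97/\sqrt{1+K_0^2}>1/2$. ∎

## C Proof of Theorem 3

### C.1 The long-memory limit

Fix $q$, and put

$$\nu(c)=\mathbb EX^2=\frac{1+(q+1)c^2}{q},\qquad F_0(c,\lambda)=\frac c{\sqrt{\nu(c)}+\lambda}.$$

As $\beta_2\to1$, we claim that

$$(1+\lambda)\,|\partial_c(F-F_0)|+(1+\lambda)^2\,|\partial_\lambda\partial_c(F-F_0)|\to0,\tag{16}$$

uniformly in $c$, $\lambda$ and $\beta_1$. Indeed,

$$\partial_cF=\sum_k\alpha_k\,\mathbb E\Big[\frac{\partial_cX_k}{\sqrt V+\lambda}-\frac{X_k\,\partial_cV}{2\sqrt V(\sqrt V+\lambda)^2}\Big].$$

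The weighted averages $V$ and $\partial_cV$ tend to $\nu$ and $\nu'$ in every $L^p$, uniformly in $c$.

For $\beta_2\ge1/2$, $V$ is at least one eighth of the average of the first $\lfloor1/(1-\beta_2)\rfloor$ squared inputs. By Jensen's inequality, negative moments of an i.i.d. average do not increase with its length. Each negative moment of $V$ thus stays bounded as $\beta_2\to1$.

Hölder's inequality, applied to each term and its $\lambda$-derivative, proves (16). Integrating in $c$ gives the same bounds for $(F-F_0)/c$ and its $\lambda$-derivative. Since $F$ involves neither the data nor $d$, the finitely many thresholds chosen below are absolute.

### C.2 No regularizer: part (a)

Let $c$ be a unit vector and $t>0$. The row $z=c/(t\,c^\top H(c))$ has normalized limit $tH(c)$. Therefore, for any unit vector $c'$,

$$R(tH(c))\le R(t'H(c'))\quad\text{if }c^\top H(c')>0\text{ and }\frac{t'}t\ge\frac{c^\top H(c)}{c^\top H(c')}.\tag{17}$$

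Call the last fraction the cost of the step $c\to c'$, and multiply costs along chains of steps. For fine subdivisions of a smooth loop, the cost tends to $\exp(-\oint\Omega)$, where $\Omega=c^\top dH/(c^\top H)$.

First take the limiting response $h_0(c)=c/\sqrt{1+2c^2}$ on the unit sphere of the first three coordinates. Then $\Omega=dP_1/P_2$, where

$$P_1=\sum_j\int_0^{c_j}xh_0'(x)\,dx,\qquad P_2=\sum_jc_jh_0(c_j).$$

With $y_j=(1+2c_j^2)^{-1/2}$, the vectors $c$, $\nabla P_2-\nabla P_1$ and $\nabla P_1$ have entries $c_j$, $c_jy_j$ and $c_jy_j^3$. Their determinant is

$$c_1c_2c_3(y_1+y_2+y_3)\prod_{i<j}(y_j-y_i),$$

which is nonzero for distinct positive $c_j$. At such points $d\Omega\ne0$. Some loop consequently has $\oint\Omega>0$, and some finite closed chain has cost below one. By (16), this chain still has cost below one for $\beta_2$ near one.

Since $c^\top H(c)>0$ and the sphere is connected, any two unit vectors can be joined by a chain that passes through this closed chain. Repeating the closed chain makes the total cost arbitrarily small. Thus the inequality in (17) holds for all $c,c',t,t'$.

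Finally, $c\mapsto H(c)/\|H(c)\|$ is homotopic to the identity, and hence onto. Every nonzero vector has the form $tH(c)$, so $R$ is constant away from zero. ∎

### C.3 Annealing: part (b)

**The stabilizer as a row.** Work in $\mathbb R^{d+1}$ with iterate $(w_t,S_t)$. Use the rows $(z_i,0)$ and one new row $(0,\kappa)$ of weight $\epsilon_0/\kappa$.

The augmented loss is $M_t$, its normalized negative gradient is $x_t$, and the update is $(u_t,1)$. By Lemma 5, the proof of Theorem 1(a) applies to $\widetilde H=(H(a,\lambda),1)$ on $\mathcal X$. We verify (7) for $\widetilde H$ in a direction $(u,u_0)$. The constraint is $u_0=-u^\top H$, so $u\ne0$.

Near $a=0$ we have $H=a/\lambda+O(\|a\|^2)$, and the form at $a=0$ equals $\|u\|^2/\lambda>0$.

Elsewhere, scale so that $a=c$ is a unit vector. Put

$$D=\partial_cF,\qquad f=F/c,\qquad k=-\partial_\lambda F/c,\qquad g=D-\lambda k,$$

with subscript $j$ denoting evaluation at $(c_j,\lambda)$. The form in (7) is

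$$\sum_jD_ju_j^2-\sum_{i,j}B_{ij}\,c_iu_i\,c_ju_j,\qquad2B_{ij}=g_i+g_j-k_if_j-k_jf_i .$$

By Cauchy–Schwarz, it is positive if every $D_j>0$ and $|B_{ij}|\le0.9\sqrt{D_iD_j}$.

**The kernel bound.** For $F_0$, write $\sigma=\sqrt{1+2c^2}\in[1,\sqrt3]$. Then $f=1/(\sigma+\lambda)$, $k=f^2$, $g=f^2/\sigma$ and $D=f^2(\lambda+1/\sigma)$. Hence

$$2B_{ij}=(f_i-f_j)^2(f_i+f_j)+\lambda\big(f_i^3/\sigma_i+f_j^3/\sigma_j\big),\qquad\sqrt{D_iD_j}\ge f_if_j\big(\lambda+(\sigma_i\sigma_j)^{-1/2}\big).$$

Take $\sigma_i\le\sigma_j$, and put $t=f_i/f_j$, so that $1\le t\le\sigma_j/\sigma_i\le\sqrt3$. Bounding the two terms separately gives

$$0\le\frac{2B_{ij}}{\sqrt{D_iD_j}}\le\frac{(t-1)^2(t+1)}{t^{3/2}}+\frac{\lambda(t+t^{-2})}{(1+\lambda)(\lambda+3^{-1/2})}\le0.65+0.69 .$$

For $F_0$, $D$ is at least a constant multiple of $1/(1+\lambda)$. By (16), passing to $F$ changes $D$ and $B$ by $o(1)/(1+\lambda)$. The required bound therefore holds for $\beta_2$ near one.

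**The limit.** Write the unique augmented equilibrium as $(\theta a,(1-\theta)\kappa)$, with $a\in\mathcal Z$. The new row has margin $\kappa$.

The value $\theta=0$ is impossible, because the other rows would have margin zero. An equilibrium with $\theta=1$ exists exactly when $\kappa\ge\kappa_*$, and then $a=a^*$. Equilibria with $0<\theta<1$ correspond exactly to solutions of (4), through $\lambda=(1-\theta)\kappa/\theta$. ∎

### C.4 Moderate batches: part (c)

After dividing the limiting response by $\sqrt q$, we have $f=y^2$ and $h'=y^6$, where $y=(1+(q+1)c^2)^{-1/4}$. For $q\le79$, $y\in[1/3,1]$. On this interval, with $\tau=3.5$ and $\sigma=2.7$,

$$|1-\tau y^3|<\sigma y<1+\tau y^3 .$$

The left inequality follows by checking $y=1/3$ and $y=1$, using monotonicity and convexity. The right one holds because $\min_y(y^{-1}+\tau y^2)>2.8$. Squaring gives

$$|\tau^2h'+1-\sigma^2f|<2\tau\sqrt{h'}.$$

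By (16), this strict inequality persists for $\beta_2$ near one.

Let $u\ne0$ be orthogonal to $H(c)$, and put $x=\sum_jh'(c_j)c_ju_j$. Then

$$x\,c^\top u\le\frac{(\tau^2x+c^\top u)^2}{4\tau^2}=\frac{\big[\sum_j(\tau^2h'(c_j)+1-\sigma^2f_j)c_ju_j\big]^2}{4\tau^2}<\sum_jh'(c_j)u_j^2 .$$

This is (7). ∎

## D Proof of Theorem 4

### D.1 The large-batch response

Fix $\beta_1,\beta_2$, and write $h_q$ for the scalar response. Let $h_\infty(m)=\mathbb E[A/\sqrt V]$ for independent $\mathcal N(m,1)$ inputs. As in Appendix B.1, $h_\infty$ is smooth. We need two limits:

$$h_q(m/\sqrt q)\to h_\infty(m)\ \text{locally uniformly},\qquad h_q(c)=1+O(1/q)\ \text{uniformly for }c\ge0.1.\tag{18}$$

For the first, if $m_q\to m$, the input $\sqrt qX$ at $c=m_q/\sqrt q$ tends in law to $\mathcal N(m,1)$. The filter tails are uniformly small in $L^1$, the limiting denominator is positive, and the ratio is bounded.

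For the second, put $E^2=(A-c)^2+\sum_k\omega_k(X_k-c)^2$, which has mean $O(1/q)$. Then

$$\frac A{\sqrt V}=1+\frac1c\sum_k(\alpha_k-\omega_k)X_k+O(E^2).$$

This follows from Taylor's formula when $E\le c/2$, and from boundedness of the ratio otherwise. The linear term has mean zero.

The same argument gives $h_\infty(m)\to1$ as $m\to\infty$. Since $h_\infty(0)=0$, there is $m_0>0$ with $h_\infty'(m_0)>0$.

**Lemma 8 (Realizing a game).** *Let $\mathsf M=\phi y^\top+\psi\psi^\top$ for vectors $\phi,y,\psi$ of equal length, and let $\gamma>0$. For every sufficiently large $q$, there are rows $z_i\in\mathbb R^4$ with positive entries and a number $\iota>0$ such that*

$$\Big|\iota\,(z_i-z_k)^\top H\Big(\sum_jp_jz_j\Big)-(\mathsf Mp)_i+(\mathsf Mp)_k\Big|\le\gamma$$

*for all $i,k$ and all probability vectors $p$.*

*Proof.* Let $\varrho(x)=\sqrt{x^2+(1-x)^2}$, $\varrho_0=\varrho(3/4)$ and $\mathbf e_\pm=(1,\pm1)/\sqrt2$. Define $\sigma_i$ by

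$$\phi_i-\sqrt2\,m_0\sigma_i\varrho'(3/4)/\varrho_0=y_i .$$

For small $\zeta>0$, set

$$x_i=\tfrac34+\zeta\sigma_i,\qquad b_i=\varrho_0\big(m_0\mathbf 1+\zeta\phi_i\mathbf e_++\zeta\psi_i\mathbf e_-\big)\in\mathbb R^2,$$

$$z_i=\Big(x_i-\frac{h_\infty(m_0)\mathbf 1^\top b_i}{\sqrt q},\ 1-x_i,\ \frac{b_i}{\sqrt q}\Big).$$

Write $x(p)$ and $b(p)$ for $p$-averages. By (18), uniformly in $p$,

$$\sqrt q\,(z_i-z_k)^\top H\longrightarrow(b_i-b_k)^\top\Big[h_\infty\Big(\frac{b(p)}{\varrho(x(p))}\Big)-h_\infty(m_0)\mathbf 1\Big].$$

The choice of $\sigma_i$ gives

$$\frac{b(p)}{\varrho(x(p))}=m_0\mathbf 1+\zeta(y^\top p)\mathbf e_++\zeta(\psi^\top p)\mathbf e_-+O(\zeta^2).$$

The limit is therefore $\varrho_0h_\infty'(m_0)\zeta^2\,[(\mathsf Mp)_i-(\mathsf Mp)_k+O(\zeta)]$. Choose $\zeta$ first and then $q$. ∎

### D.2 Two limits: part (a)

Apply Lemma 8 with $\phi=(1,0)$, $y=(-1,1)$, $\psi=0$ and $\gamma=1/2$. This gives

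$$(z_2-z_1)^\top H(z_1)>0>(z_2-z_1)^\top H(z_2).$$

The rows are positive and hence separable, so Theorem 1(b) applies. ∎

### D.3 No limit: part (b)

Take $\phi=(1,0,0)$, $y=(-17,24,9)$ and $\psi=(-3,3,2)$, with a small tolerance $\gamma_0$ in Lemma 8. The row differences of $\mathsf M$ equal those of

$$\mathsf M^\circ\operatorname{diag}(l),\qquad\mathsf M^\circ=\begin{pmatrix}0&2&-1\\-1&0&2\\2&-1&0\end{pmatrix},\qquad l=(1,3,1).$$

**Escape.** Put $\tilde p_i=l_ip_i/(l^\top p)$ and $\bar z=(z_1+z_2+z_3)/3$. Define

$$\Psi(w)=\log\sum_il_ir_ie^{-z_i^\top w}+\bar z^\top w=\text{const}-\tfrac13\sum_i\log\tilde p_i .$$

This function is unbounded above, and $\nabla\Psi=\sum_i(\tfrac13-\tilde p_i)z_i$. A direct calculation gives

$$(\tfrac13\mathbf 1-\tilde p)^\top\mathsf M^\circ\tilde p=\tfrac12\|\tilde p-\tfrac13\mathbf 1\|^2 .$$

Since $l^\top p\ge1$, it follows that $\iota\nabla\Psi^\top H\ge\frac12\|\tilde p-\frac13\mathbf 1\|^2-2\gamma_0$.

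When $\Psi$ is large, some $\tilde p_i\le1/12$. For $\gamma_0=1/100$, the right side is then at least $1/100$. Lemma 6 gives $\Psi(w_n)\ge\Psi_0+\delta S_n$ for all $n$, with probability at least $1-\gamma$, whenever $\Psi(w_0)$ is large enough.

**Cycling.** On this event, suppose $w_n/\|w_n\|\to\widehat w$. We have $\Psi(w)=\bar z^\top w-\min_iz_i^\top w+O(1)$ and $\|w_n\|=O(S_n)$. Hence $\|w_n\|\to\infty$ and $\bar z^\top\widehat w>\min_iz_i^\top\widehat w$. Some row has nonminimal margin under $\widehat w$, so its mass tends to zero.

Label the other two rows $j$ and $j+1$, modulo three. For $p$ supported on these rows,

$$(\mathsf Mp)_{j+1}-(\mathsf Mp)_j=-l_jp_j-2l_{j+1}p_{j+1}\le-1 .$$

Equation (6) gives $(z_{j+1}-z_j)^\top w_n\to-\infty$. Thus $p_{j+1}(w_n)\to1$ and $w_n/S_n\to H(z_{j+1})$.

The same inequality for the next pair gives $(z_{j+2}-z_{j+1})^\top H(z_{j+1})<0$. This forces $p_{j+2}(w_n)/p_{j+1}(w_n)\to\infty$, a contradiction. Hence the direction almost surely fails to converge on the event. ∎
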